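\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\regret}{\mathsf{regret}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pdet}{pdet}

\begin{document}
\title{Subexponential representations for halfspaces\\ under arbitrary feature distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the representation-learning game of Uzan and Weinberger for the class of halfspaces, with linear predictors, the mean squared error loss, and an arbitrary feature distribution on $\{0,1\}^d$. The known bounds on the dimension required for a small constant regret are exponential in $d$. We prove that dimension $\exp(\tilde O(d^{6/7}))$ suffices, and we construct such a representation from unlabeled data. It follows that halfspaces on the Boolean cube can be \emph{agnostically} learned under \emph{every} distribution, to any constant accuracy, in time $\exp(\tilde O(d^{6/7}))$. To our knowledge, no algorithm with running time $2^{o(d)}$ was known for this problem, even for majority functions. The results assume no margin and no bound on the weights, and they extend to integer features and to Boolean functions of several halfspaces.
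\end{abstract}

\section{Introduction}

A learner often sees many unlabeled feature vectors $\boldsymbol{x}$ before it is told what to predict. It can use them to prepare a representation $R(\boldsymbol{x})\in\mathbb{R}^r$, so that each future task is solved by fitting a linear predictor. Uzan and Weinberger \cite{UW} modeled this as a game. The learner knows the feature distribution and a class $\mathcal{F}$ of tasks, and chooses $R$. An adversary then chooses the task with the largest regret. They solved the game under the mean squared error (MSE) loss when $\mathcal{F}$ is an ellipsoid, and proposed non-linear classes as their first direction for future work.

The most basic non-linear class is that of the halfspaces $x\mapsto\sign(w^\top x-\tau)$. For Gaussian features, polynomials of constant degree represent this class with a small regret \cite{KKMS}. For an arbitrary distribution, the known bound is the covering bound $r=\exp(O(d))$ \cite{Haussler,KMS}. On the Boolean cube this is no better than using one coordinate for each point. Moreover, a representation that is fixed in advance does need dimension $2^{\Omega(d)}$ \cite{KS,Sherstov}. This leaves a basic question about the game: does knowing the feature distribution help for \emph{every} distribution, or only for well-behaved ones?

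The question has an algorithmic counterpart. In \emph{agnostic learning} \cite{KSS}, the joint law of features and labels is arbitrary, and the goal is to predict nearly as well as the best halfspace. As far as we know, all previous algorithms for this problem take time exponential in $d$, already on the Boolean cube and for constant accuracy. In this paper we obtain subexponential bounds for both problems.

\paragraph{Theoretical contribution}
We prove that every distribution on $\{0,1\}^d$ has a representation of dimension $\exp(\tilde O(d^{6/7}))$ whose regret is an arbitrarily small constant for all halfspaces (Section \ref{sec:main}). The same holds for Boolean functions of a constant number of halfspaces, and for features with polynomially bounded integer coordinates. For polynomially bounded integer weights the exponent improves to $3/4$. The proof splits the distribution into subexponentially many \emph{stable} cells. It then shows that, in a stable cell, the hyperplanes that pass very close to a constant fraction of the mass can be approximated by a subexponential list.

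\paragraph{Algorithmic contribution}
We compute the representation from unlabeled data, within the same subexponential bound (Section \ref{sec:alg}). Regression on it gives a distribution-free agnostic learner. The learner also applies to intersections, and to arbitrary Boolean functions, of up to $d^{\Omega(1)}$ halfspaces.

\paragraph{Related work}
Appendix \ref{app:related} compares our results with earlier upper and lower bounds, and with the noiseless learner of Alman, Patel and Servedio \cite{APS}. It also credits the ideas we take from outlier removal, measure decomposition and non-Gaussian component analysis.

\section{Problem formulation}

Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The notation $\tilde O$ hides powers of $\log d$. Running times count real arithmetic operations, with elementary functions, eigendecompositions and Gaussian samples available at polynomial cost.

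Let $\boldsymbol{x}\sim P_{\boldsymbol{x}}$ take values in $\mathcal{X}$, and let the response $\boldsymbol{y}$ satisfy $\E[\boldsymbol{y}\mid\boldsymbol{x}]=f(\boldsymbol{x})$ for some $f\in\mathcal{F}$. As in the Hilbert space setting of \cite{UW}, a representation is any map $R\colon\mathcal{X}\to\mathbb{R}^r$, and the predictors are linear. The \emph{regret} is the excess MSE over the best prediction from $\boldsymbol{x}$,
\[
\regret(R,f\mid P_{\boldsymbol{x}}):=\min_{q\in\mathbb{R}^r}\E\big[(f(\boldsymbol{x})-q^\top R(\boldsymbol{x}))^2\big].
\]
The minimax regret in pure strategies is
\[
\regret_{\mathsf{pure}}(r,\mathcal{F}\mid P_{\boldsymbol{x}}):=\inf_{R\colon\mathcal{X}\to\mathbb{R}^r}\ \sup_{f\in\mathcal{F}}\ \regret(R,f\mid P_{\boldsymbol{x}}).
\]
In mixed strategies $R$ is random and the regret is averaged over it. Our upper bounds are for pure strategies, and so hold for mixed ones too.

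\section{The halfspace setting under MSE loss}\label{sec:main}

\begin{defn}[The halfspace setting]
Let $d\ge3$ and $1\le b\le d$, and let $\mathcal{X}=\{-2^b,\dots,2^b\}^d$. A halfspace is a function $\sign(w^\top x-\tau)\in\{\pm1\}$ with arbitrary real $w$ and $\tau$. The class $\mathcal{H}_K$ consists of the functions $\Gamma(h_1,\dots,h_K)$, where $h_1,\dots,h_K$ are halfspaces and $\Gamma\colon\{\pm1\}^K\to\{\pm1\}$. The class $\mathcal{F}_K$ is the convex hull of $\mathcal{H}_K$.
\end{defn}

Throughout, $0<\eps\le1/2$, and $c_0$ is a universal constant that may differ between statements.

\begin{thm}\label{thm:game}
For every distribution $P_{\boldsymbol{x}}$ on $\mathcal{X}$, it holds that $\regret_{\mathsf{pure}}(r,\mathcal{F}_K\mid P_{\boldsymbol{x}})\le\eps$ for some
\begin{equation}\label{eq:r}
r\le\exp\left[\left(\frac{K\log d}{\eps}\right)^{c_0}d^{6/7}\,b^{4/7}\right].
\end{equation}
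If the halfspaces are restricted to integer weights and thresholds of magnitude at most $W\le2^d$, then $d^{6/7}b^{4/7}$ can be replaced by $d^{3/4}(b+\log W)$.
\end{thm}

The proof is in Appendices \ref{app:one}--\ref{app:proofs}, and we outline it for constant $b$ and $\eps$. A halfspace is close to a polynomial of degree about $\sqrt d$, unless much of the mass lies very near its boundary. We remove this obstruction by partitioning the distribution. First, we split a cell whenever doing so changes its second moment matrix at a rate of at least $\lambda$ per bit. A determinant argument bounds the total entropy of these splits by $\tilde O(d/\lambda)$. Second, in each resulting cell, we approximate all obstructed directions by a list of length $\exp(\tilde O(\lambda^{1/3}d^{2/3}))$. Cutting the cell along the right member of the list removes the obstruction from about a $1/\lambda$ fraction of the mass, however large the weights are. So $\tilde O(\lambda)$ rounds suffice, and $\log r=\tilde O(d/\lambda+\lambda^{4/3}d^{2/3})$. We take $\lambda=d^{1/7}$.

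Three comments place the bound in context.
\begin{enumerate}
\item \underline{The use of $P_{\boldsymbol{x}}$:} Suppose that one fixed $R$ has regret at most $1/25$ for all halfspaces and all distributions on the cube. By the minimax theorem, its span approximates every halfspace pointwise to within $1/5$. This forces $r=2^{\Omega(d)}$, even for weights in $\{0,\pm1\}$ \cite{Paturi,Sherstov}.

\item \underline{Polynomial dimension is impossible:} Let $\boldsymbol{z}$ be uniform on $\{\pm1\}^m$, and let $\boldsymbol{x}$ list its multilinear monomials of degree at most $20\sqrt m$, so that $\log d=O(\sqrt m\log m)$. As in \cite{AW}, interpolate the parity $\prod_{i\in I}z_i$ on the event $|\sum_{i\in I}z_i|\le10\sqrt m$, which has probability at least $0.99$. This puts each of the $2^m$ parities within $L_2$ distance $0.2$ of a halfspace in $\boldsymbol{x}$. By Bessel's inequality, regret $1/4$ then requires $r\ge2^{m-1}=\exp(\Omega(\log^2d/(\log\log d)^2))$, even in mixed strategies. We do not know whether \eqref{eq:r} is close to tight.

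\item \underline{Precision:} The bound depends on the bit length $b$ of the features, and is subexponential for $b\le d^{1/4-\Omega(1)}$. We do not obtain a subexponential bound for halfspaces over features of unlimited precision.
\end{enumerate}

\begin{example}
Consider the logistic responses of \cite{UW}, for which $\E[\boldsymbol{y}\mid\boldsymbol{x}]=\tanh(f^\top\boldsymbol{x}/2)$ with $f^\top S^{-1}f\le1$. Let $\boldsymbol{x}\in\mathbb{R}^d$ have any law with $V:=\E\|S^{1/2}\boldsymbol{x}\|^2<\infty$. Replace $S^{1/2}\boldsymbol{x}$ by zero if its squared norm exceeds $V/\eps$, and otherwise round its coordinates to multiples of $\sqrt{\eps/d}$. Each task changes by $O(\eps)$ in mean square. The rounded task is an average of halfspaces over a random threshold, so it lies in $\mathcal{F}_1$ with $b=O(\log(d(1+V)/\eps))$. Theorem \ref{thm:game} therefore gives a small constant MSE regret in subexponential dimension, even for $V=\exp(d^{1/5})$.
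\end{example}

\section{An algorithm for general feature distributions}\label{sec:alg}

The input is a multiset of $N\ge3$ points of $\mathcal{X}$, with empirical distribution $P$. We append a coordinate $1$ to each point and put $n:=d+1$, so that halfspaces are homogeneous. A \emph{cell} $C$ is a non-empty subset of the support of $P$. We write $\P_C$ and $\E_C$ for probability and expectation under $P$ conditioned on $C$. Let $M_C:=\E_C[xx^\top]$, and let $m$ be its rank. For $x\in C$, let $\hat x\in\mathbb{R}^m$ be its image under a linear whitening map, so that $\E_C[\hat x\hat x^\top]=I$.

The algorithm has an accuracy parameter $0<\alpha\le1/2$ and a rate parameter $1\le\lambda\le d$. For a sufficiently small universal constant $c>0$, set
\begin{gather*}
\kappa:=4n\log(nN4^b),\quad L:=n+\lceil\kappa\lambda\log(eN)\rceil,\quad \Lambda:=17\lambda\log^2(2L),\quad \nu:=\max\{n,\Lambda\},\\
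\delta:=\frac{\alpha^4}{20000},\qquad \rho:=\frac{\alpha}{6},\qquad t:=\frac{c\,\alpha^2}{(\Lambda\nu^2)^{1/3}\log\nu}.
\end{gather*}
The \emph{core} of $C$ is $G_C:=\{x\in C:\|\hat x\|^2\le2\nu/\alpha\}$. By Markov's inequality, $\P_C(G_C)\ge1-\alpha/2$. The algorithm alternates between two phases.

\begin{itemize}
\item Phase 1 (Splitting into stable cells). For non-empty $E\subseteq C$, let $\gamma_1,\dots,\gamma_m$ be the eigenvalues of $\Delta_E:=\E_E[\hat x\hat x^\top]-I$, where $\hat x$ is still the whitening for $C$. Call $E$ \emph{violating} if
\[
\dev(E):=\sum_{i}\frac{\gamma_i^2}{1+|\gamma_i|}\ \ge\ \lambda\log\frac{e}{\P_C(E)}.
\]
If some $x\in C$ has $\|\hat x\|^2>L$, split $C$ into $\{x\}$ and the rest. Otherwise, let $Q_A(x):=\langle A,\hat x\hat x^\top-I\rangle$, and find a matrix $A$ of norm $1$ that maximizes $\E_C[Q_A^2]$. This is an eigenvector computation. Then test the polynomially many sets
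\[
\{x:Q_A(x)\ge s\},\quad\{x:Q_A(x)\le-s\},\quad\{x:|\langle\hat x,\hat x'\rangle|\ge s\}\qquad(s>0,\ x'\in C).
\]
If one of them is violating, split $C$ into it and its complement. If none is, call $C$ \emph{stable}. Continue, with ties broken by a fixed rule, until all parts are stable.

\item Phase 2 (Guessing a direction). For a stable cell $C$ and $z\in\mathbb{C}^m$, let $F(z):=\E_C[1_{G_C}(x)\,e^{z^\top\hat x}]$. Draw $z$ from the circular complex Gaussian law with $\E[zz^*]=tI$. The \emph{guess} $u$ is the unit vector in the direction of
\begin{equation}\label{eq:guess}
\operatorname{Im}\left(z-\frac{\nabla F(z)}{F(z)}\right),
\end{equation}
or an arbitrary unit vector if this direction is undefined. \emph{Cutting} $C$ along $u$ means partitioning it by the value of $\lfloor\langle u,\hat x\rangle/\rho\rfloor$.
\end{itemize}

To see the purpose of \eqref{eq:guess}, suppose that $\langle v,\hat x\rangle$ has an atom, and that $z$ happens to equal $i\theta v$ plus noise. The noise has a much larger norm than $i\theta v$. In a stable cell, $\nabla F/F$ reproduces the noise, as it would for a Gaussian distribution. It does not reproduce $i\theta v$, because $\nabla F(i\theta v)$ is bounded, while the atom keeps $F(i\theta v)$ away from zero for some large $\theta$. The difference therefore reveals $v$. The next lemma, proved in Appendix \ref{app:two}, makes this precise.

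\begin{lem}\label{lem:guess}
Let $C$ be stable, and let $v$ be a unit vector with $\P_C(|\langle v,\hat x\rangle|<\delta)>\alpha$. Then the guess satisfies $\|u-v\|\le\rho$ with probability at least $e^{-k}$, where $k:=10^{10}\alpha^{-10}/t$.
\end{lem}

Since the task is unknown, the algorithm tries all sequences of guesses. Its remaining parameters are
\begin{gather*}
T:=\lceil8\Lambda\log(1/\alpha)\rceil,\qquad J:=\big\lceil e^k\log\big(NT(N+1)^n/\alpha\big)\big\rceil,\qquad D:=\Big\lceil\frac{6\sqrt{2\nu/\alpha}}{\alpha\delta}\Big\rceil,\\
H:=\frac{8n\log(2nL(4^b+1))+n}{\lambda}+T\Big(2+\frac1\rho\Big).
\end{gather*}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Constructing the representation.
\begin{enumerate}
\item Apply Phase 1 to the support of $P$, to obtain a partition $\mathcal{P}_0$.
\item Give each pair of a round $j\in[T]$ and a stable cell $C$ its own list of $J$ independent guesses, drawn when first needed.
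\item For each $(i_1,\dots,i_T)\in[J]^T$ and for $j=1,\dots,T$: cut every $C\in\mathcal{P}_{j-1}$ along the $i_j$th guess in the list of $(j,C)$, and apply Phase 1 to each part, to obtain $\mathcal{P}_j$.
\item For each cell $C$ of any of these partitions with $P(C)\ge e^{-H/\alpha}$, output the products of $1_{G_C}(x)$ with all monomials in $x$ of degree at most $D$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm:alg}
Run Algorithm 1 with $\alpha=\eps/(11K^2)$ and $\lambda=d^{1/7}b^{3/7}$, and let $R$ consist of all products of at most $K$ of its outputs. With probability at least $1-\eps$, it holds that $\regret(R,f\mid P)\le\eps$ for all $f\in\mathcal{F}_K$. The dimension of $R$ is at most
\[
\bar r:=\exp\left[\left(\frac{K\log(d\log N)}{\eps}\right)^{c_0}d^{6/7}b^{4/7}\right],
\]
and the running time is polynomial in $N$ and $\bar r$.
\end{thm}

No labels are used in this construction. Adding a regression step gives the learning result.

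\begin{thm}\label{thm:learn}
There is an algorithm that, given independent examples from an arbitrary distribution on $\mathcal{X}\times\{\pm1\}$, outputs a classifier $\hat h$ with
\[
\E\big[\P(\hat h(\boldsymbol{x})\ne\boldsymbol{y})\big]\le\min_{f\in\mathcal{H}_K}\P(f(\boldsymbol{x})\ne\boldsymbol{y})+\eps.
\]
Its sample size, its running time and the time to evaluate $\hat h$ are bounded by the right-hand side of \eqref{eq:r}.
\end{thm}

For integer weights and thresholds bounded by $W\le2^d$, both theorems hold with $d^{3/4}(b+\log W)$ in place of $d^{6/7}b^{4/7}$, after changing $\lambda$ and $T$ as described in Appendix \ref{app:proofs}.

\section{Conclusion}

On the Boolean cube, unlabeled data reduces the dimension needed to represent halfspaces from exponential to subexponential, for every feature distribution. The representation can be computed, and it yields a subexponential distribution-free agnostic learner.

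Three problems remain open: (1) To remove the dependence on the precision of the features, which originates in Lemma \ref{lem:entropy}. (2) To close the gap between the quasi-polynomial lower bound and \eqref{eq:r}. (3) To obtain a useful dependence on $\eps$, whose exponent we have not optimized.

\appendix
\bigskip\noindent
Appendix \ref{app:related} discusses related work, and Appendix \ref{app:tools} states the standard results we use. Appendices \ref{app:one} and \ref{app:two} analyze the two phases. Appendix \ref{app:proofs} proves the theorems.

\section{Additional related work}\label{app:related}

\paragraph{Dimension of linear representations}
The dimension needed for a given mixed regret is the distribution-dependent probabilistic dimension complexity of Kamath, Montasser and Srebro \cite{KMS}. Using Haussler's packing bound \cite{Haussler}, they bounded it by a quantity exponential in the VC dimension. Theorem \ref{thm:game} improves this to a subexponential bound for halfspaces over discrete features. The approximate rank lower bounds of \cite{KS,Sherstov} concern features that do not depend on the distribution, and so do not apply to our construction.

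\paragraph{Agnostic learning}
The regression step in Theorem \ref{thm:learn} is that of Kalai, Klivans, Mansour and Servedio \cite{KKMS}. They learned halfspaces under uniform and log-concave distributions, and disjunctions under any distribution in time $2^{\tilde O(\sqrt d)}$. Diakonikolas, Kane and Ren \cite{DKR} improved the latter to $2^{\tilde O(d^{1/3})}$, also by combining a decomposition of the domain with regression. Halfspaces with margin $\gamma$ can be learned in time $\exp(\tilde O(1/\gamma))$ \cite{SSS}. This is exponential for majorities, where $\gamma=1/d$. Superpolynomial time is necessary under average-case or lattice assumptions \cite{Daniely,Tiegel}.

The closest result we know is that of Alman, Patel and Servedio \cite{APS}. They learn functions of $K$ halfspaces under any distribution on $\mathbb{R}^d$ in time $2^{\sqrt d(\log d)^{O(K)}}$. For constant $K$ their algorithm is faster than ours, and it needs no bound on the precision. However, it requires noiseless labels.

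\paragraph{Origins of the techniques}
Determinant potentials for integer point sets come from outlier removal \cite{BFKV,DV}. Trading entropy for control of conditional covariances is the theme of Eldan's measure decompositions \cite{Eldan}. Vectors of the form $\nabla F(z)-zF(z)$ are used to find non-Gaussian directions in \cite{BKSSM}, and derivatives of $\log F$ are used in Fourier PCA \cite{GVX}. Waiting for a Gaussian vector to correlate with a hidden direction is a known source of subexponential algorithms \cite{BKS,APS}. The new steps here are Lemma \ref{lem:guess}, which needs no independence or Gaussian component, and its combination with Lemmas \ref{lem:entropy} and \ref{lem:progress}.

\section{Useful mathematical results}\label{app:tools}

\begin{thm}[Ostrowski {\cite[Theorem 4.5.9]{HJ}}]
Let $A$ be symmetric and let $S$ be invertible. The $i$th largest eigenvalue of $SAS^\top$ equals that of $A$ times a number between the smallest and the largest eigenvalues of $SS^\top$.
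\end{thm}

\begin{thm}[Jackson {\cite[Theorem 1.4]{Rivlin}}]
A function on $[-1,1]$ with Lipschitz constant $a$ is uniformly within $6a/D$ of a polynomial of degree at most $D$.
\end{thm}

We also use Sauer's lemma: homogeneous halfspaces in $\mathbb{R}^n$ induce at most $(N+1)^n$ labelings of $N$ points.

Finally, let $g\in\mathbb{C}^m$ be circular Gaussian with $\E[gg^*]=tI$. For a symmetric tensor $\mu$, write $\mu[g^j]$ for its contraction with $j$ copies of $g$, without conjugation. Then
\begin{equation}\label{eq:gauss}
\E\|\mu[g^j]\|^2=j!\,t^j\|\mu\|^2,\qquad
\E\big[\|g\|^2\,\|\mu[g^j]\|^2\big]=(m+j)\,j!\,t^{j+1}\|\mu\|^2 .
\end{equation}
The first identity is Wick's formula. The second follows because $\|g\|^2/t$ is a Gamma variable with shape $m$, independent of $g/\|g\|$. Homogeneous polynomials in $g$ of different degrees are orthogonal, since $e^{i\varphi}g$ has the same law as $g$.

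\section{Analysis of Phase 1}\label{app:one}

\begin{lem}\label{lem:stable}
A stable cell $C$ has the following properties.
\begin{enumerate}
\item[(a)] $\E_C[Q_A^2]\le\Lambda\|A\|^2$ for every real matrix $A$. In particular, $\E_C\langle v,\hat x\rangle^4\le2\Lambda$ for every unit vector $v$.
\item[(b)] If $x'\in C$ and $v=\hat x'/\|\hat x'\|$, then $\P_C(\langle v,\hat x\rangle^2\ge s)\le e^{3-s/\lambda}$ for all $s>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) It suffices to treat the maximizer $A$ found in Phase 1. Let $s\ge1$, and let $E$ be one of the sets $\{\pm Q_A\ge s\}$, with probability $p>0$. Then $\|\Delta_E\|\ge|\langle A,\Delta_E\rangle|\ge s$. Since $0\preceq\E_E[\hat x\hat x^\top]\preceq I/p$, we have $1+|\gamma_i|\le2/p$. Stability gives
\[
ps^2/2\le\dev(E)<\lambda\log(e/p).
\]
Considering the cases $p\le s^{-2}$ and $p>s^{-2}$, we obtain $p\le2\lambda s^{-2}\log(es^2)$. Also, $|Q_A|\le L+\sqrt m\le2L$. Therefore
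\[
\E_C[Q_A^2]\le1+\int_1^{2L}\frac{8\lambda(1+2\log s)}{s}\,ds\le\Lambda .
\]
For $A=vv^\top$, this says that $\E_C\langle v,\hat x\rangle^4\le1+\Lambda$.

(b) If $E=\{\langle v,\hat x\rangle^2\ge s\}$ has probability $p>0$, then $\Delta_E$ has an eigenvalue that is at least $s-1$. Hence $s-2\le\dev(E)<\lambda\log(e/p)$.
\end{proof}

The next lemma bounds the cost of Phase 1 over all rounds together.

\begin{lem}\label{lem:entropy}
Consider a tree of successive partitions of the support of $P$. Suppose that each step is a split made by Phase 1 or a cut along a unit vector, and that each path contains at most $T$ cuts. Then the partition into leaves has entropy at most $H$.
\end{lem}

\begin{proof}
Let $\eta:=1/(2nL)$, and let $\pdet$ denote the product of the non-zero eigenvalues. Define
\[
\Phi(C):=\min_B\log\det(M_C+\eta BB^\top),\qquad
\Psi(C):=\log\pdet(M_C)+\kappa\rank(M_C),
\]
where $B$ ranges over the non-singular $n\times n$ integer matrices. The minimum is attained, because the determinants are positive rationals with a common denominator. We have $n\log\eta\le\Phi(C)\le n\log(4^b+1)$, where the upper bound uses $B=I$ and Hadamard's inequality. Since the points are integral, $N^{-n}\le\pdet(M_C)\le(n4^b)^n$, and so $|\log\pdet(M_C)|\le\kappa/4$. It follows that
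\[
\Theta:=8\Phi+\Psi/\kappa
\]
takes its values in an interval of length $8n\log(2nL(4^b+1))+n$.

For a partition of $C$ into parts $E_j$ with conditional probabilities $p_j$, the \emph{gain} of $\Theta$ is $\Theta(C)-\sum_jp_j\Theta(E_j)$, and likewise for $\Phi$ and $\Psi$. Note that $\sum_jp_j\Delta_{E_j}=0$.

\smallskip
\emph{\underline{All gains are non-negative:}} This holds for $\Phi$ because it is a minimum of concave functions of $M_C$. For $\Psi$ it follows from
\begin{equation}\label{eq:psi}
\Psi(E)-\Psi(C)\le\Tr\Delta_E\qquad(E\subseteq C).
\end{equation}
Indeed, if $M_E$ and $M_C$ have the same rank, the left side equals $\log\det(I+\Delta_E)$. Otherwise it is at most $-\kappa/2\le-n\le\Tr\Delta_E$.

\smallskip
\emph{\underline{Splitting off a point:}} Let $E=\{x\}$ with $\|\hat x\|^2>L$, and let $p=\P_C(E)\ge1/N$. The cell has at least two points, and they share the appended coordinate, so $m\ge2$. The rank therefore drops on $E$, which gives $\Psi(E)\le\Psi(C)$. Applying \eqref{eq:psi} to the complement shows that the gain of $\Psi$ is at least $p\Tr\Delta_E\ge p(L-n)$. By the choice of $L$, the gain of $\Theta$ is at least $\lambda p\log(e/p)$.

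\smallskip
\emph{\underline{Splitting off a violating set:}} In this case $\|\hat x\|^2\le L$ on $C$. Let $B$ attain $\Phi(C)$, and put $Z:=(M_C+\eta BB^\top)^{-1/2}$. There is an $n\times m$ matrix $U$ with $Zx=U\hat x$ for all $x\in C$, and
\[
UU^\top+\eta ZBB^\top Z=I.
\]
Thus $\|Zx\|^2\le L$ on $C$, and every column $\beta$ of $B$ satisfies $\eta\|Z\beta\|^2\le1$. Form a non-singular integer matrix $B'$ from $m$ linearly independent points of $C$ and $n-m$ columns of $B$. By the minimality of $B$,
\[
0\le\log\det\big(UU^\top+\eta ZB'B'^\top Z\big)\le\Tr(UU^\top)+\eta mL+(n-m)-n .
\]
Hence $\Tr(U^\top U)\ge m-1/2$. Since $U^\top U\preceq I$, all eigenvalues of $U^\top U$ lie in $[1/2,1]$.

Let $E$ be the violating set, with probability $p$. By Ostrowski's theorem, apart from additional zeros, the eigenvalues of $U\Delta_EU^\top$ are $\gamma_i'=\omega_i\gamma_i$ with $\omega_i\in[1/2,1]$. Using the matrix $B$ for each of the two parts $E'$ gives
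\[
\Phi(E')-\Phi(C)\le\log\det(I+U\Delta_{E'}U^\top)\le\Tr(U\Delta_{E'}U^\top).
\]
The weighted traces cancel. Also, $s-\log(1+s)\ge s^2/(2+2|s|)$ for $s>-1$. So the gain of $\Phi$ is at least
\[
p\sum_i\big(\gamma_i'-\log(1+\gamma_i')\big)\ge\frac p8\,\dev(E).
\]
Again, the gain of $\Theta$ is at least $\lambda p\log(e/p)$.

\smallskip
\emph{\underline{Summing over the tree:}} A split with probabilities $p$ and $1-p$ has entropy at most $p\log(e/p)$. The gains, weighted by $P(C)$, telescope. By the chain rule, the splits of Phase 1 therefore contribute at most the first term of $H$. For a cut, the integer $\xi=\lfloor\langle u,\hat x\rangle/\rho\rfloor$ satisfies $\E_C|\xi|\le1+1/\rho$. Comparing its law with the distribution $2^{-|\xi|}/3$ bounds its entropy by $\log3+(1+1/\rho)\log2\le2+1/\rho$. The cuts thus contribute at most the second term of $H$.
\end{proof}

\section{Analysis of Phase 2}\label{app:two}

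\begin{proof}[Proof of Lemma \ref{lem:guess}]
Write $G=G_C$, $X=\langle v,\hat x\rangle$ and $\nu'=2\nu/\alpha$.

\smallskip
\emph{\underline{Choosing a frequency:}} The event $G\cap\{|X|<\delta\}$ has probability at least $\alpha/2$. Let $\boldsymbol{\theta}$ be a centered real Gaussian with standard deviation $s=1/(2\delta)=10^4\alpha^{-4}$. For independent $x,x'\sim\P_C$,
\[
\E|F(i\boldsymbol{\theta}v)|^2=\E\big[1_G(x)1_G(x')\,e^{-s^2(X-X')^2/2}\big]\ge\frac{\alpha^2}{4}e^{-1/2}\ge\frac{\alpha^2}{8}.
\]
Put $\theta_0=288/\alpha^2$ and $\theta_1=6s/\alpha$. Then $\P(|\boldsymbol{\theta}|<\theta_0)\le\theta_0/s\le\alpha^2/32$ and $\P(|\boldsymbol{\theta}|>\theta_1)\le\alpha^2/36$. The function $|F(i\theta v)|$ is even and at most $1$. Hence there is a $\theta\in[\theta_0,\theta_1]$ such that $a:=i\theta v$ satisfies
\[
|F(a)|\ge\alpha/4 .
\]

\emph{\underline{Bounding moment tensors:}} Let $\phi(x):=1_G(x)e^{i\theta X}$ and $\mu_j:=\E_C[\phi\,\hat x^{\otimes j}]$. For any complex function $\psi$, whitening and Lemma \ref{lem:stable}(a) give, by duality,
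\[
\|\E_C[\psi\hat x]\|^2\le\E_C|\psi|^2,\qquad\|\E_C[\psi(\hat x\hat x^\top-I)]\|^2\le\Lambda\,\E_C|\psi|^2 .
\]
Applying this to $\psi=\phi$, and to $\psi=\phi\hat x_l$ for each coordinate $l$, we get
\begin{equation}\label{eq:low}
\|\mu_1\|\le1,\qquad\|\mu_2-\mu_0I\|^2\le\Lambda,\qquad\|\mu_3\|^2\le2\Lambda m+2m\|\mu_1\|^2\le4\Lambda\nu .
\end{equation}
For higher orders, let $Y:=1_G(x)1_G(x')|\langle\hat x,\hat x'\rangle|$, which is at most $\nu'$. Then
\begin{equation}\label{eq:high}
\|\mu_j\|^2=\E\big[\phi(x)\overline{\phi(x')}\langle\hat x,\hat x'\rangle^j\big]\le\E Y^j\qquad(j\ge1).
\end{equation}
Whitening gives $\E Y^2\le\nu$. Conditioning on $x'$ and using Lemma \ref{lem:stable}, with $\lambda\le\Lambda$, gives
\[
\E Y^4\le2\Lambda\nu'^2,\qquad\P(Y>1/t)\le\exp\Big(3-\frac1{t^2\nu'\Lambda}\Big).
\]
Since $\nu\ge\Lambda\ge17$, a small enough $c$ ensures that
\[
\frac1{t^2\nu'\Lambda}=\frac{(\nu/\Lambda)^{1/3}\log^2\nu}{2c^2\alpha^3}\ \ge\ t\nu'+4\log\nu' .
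\]
Separating the cases $Y\le1/t$ and $Y>1/t$, we conclude that
\begin{equation}\label{eq:Y}
\E[Y^2e^{tY}]\le e\nu+e^3,\qquad\E[Y^4e^{tY}]\le2e\Lambda\nu'^2+e^3 .
\end{equation}

\emph{\underline{Cancelling the noise:}} Let $g$ be circular Gaussian with $\E[gg^*]=tI$. Define
\[
\mathcal{E}(g):=\nabla F(a+g)-g\,F(a+g).
\]
We have $F(a+g)=\sum_j\mu_j[g^j]/j!$ and $\nabla F(a+g)=\sum_j\mu_{j+1}[g^j]/j!$. The homogeneous parts of $\mathcal{E}$ are therefore
\[
\mathcal{E}_0=\mu_1,\qquad\mathcal{E}_1=(\mu_2-\mu_0I)g,\qquad
\mathcal{E}_j=\frac{\mu_{j+1}[g^j]}{j!}-g\,\frac{\mu_{j-1}[g^{j-1}]}{(j-1)!}\quad(j\ge2).
\]
By \eqref{eq:gauss}, for $j\ge2$,
\[
\E\|\mathcal{E}_j\|^2\le\frac{2t^j}{j!}\|\mu_{j+1}\|^2+\frac{2(\nu+j-1)t^j}{(j-1)!}\|\mu_{j-1}\|^2 .
\]
For $j\le2$ we use \eqref{eq:low}. For $j\ge3$ we use \eqref{eq:high} and $\nu+j-1\le\nu(j-1)$. Orthogonality then gives
\[
\E\|\mathcal{E}\|^2\le1+t\Lambda+8t^2\Lambda\nu+2t^3\,\E\big[(Y^4+\nu Y^2)e^{tY}\big].
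\]
The definition of $t$ and the inequality $\Lambda\le\nu$ imply that $t\Lambda\le c$, $t^2\Lambda\nu\le c^2$ and $t^3\Lambda\nu'^2\le4c^3$. By \eqref{eq:Y}, it follows that $\E\|\mathcal{E}\|^2\le2$ for small $c$. In the same way,
\[
\E|F(a+g)-F(a)|^2=\sum_{j\ge1}\frac{t^j}{j!}\|\mu_j\|^2\le t+t^2\,\E[Y^2e^{tY}]\le\frac{\alpha^2}{256}.
\]
By Markov's inequality, both $\|\mathcal{E}\|\le3$ and $|F(a+g)|\ge\alpha/8$ hold with probability at least $1-\frac29-\frac14\ge\frac12$. On this event, the point $z=a+g$ satisfies
\[
\Big\|z-\frac{\nabla F(z)}{F(z)}-a\Big\|=\frac{\|\mathcal{E}\|}{|F(z)|}\le\frac{24}{\alpha}.
\]
The vector \eqref{eq:guess} is then within $24/\alpha$ of $\theta v$, and so $\|u-v\|\le48/(\alpha\theta_0)=\rho$.

\smallskip
\emph{\underline{Changing the measure:}} We have shown that the guess succeeds with probability at least $1/2$ under the law of $a+g$. The algorithm draws $z$ from the law of $g$. Under the latter law, the likelihood ratio has second moment $e^{2\theta^2/t}$. By the Cauchy--Schwarz inequality, the algorithm succeeds with probability at least $\frac14e^{-2\theta_1^2/t}\ge e^{-k}$.
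\end{proof}

\section{Proofs of the theorems}\label{app:proofs}

Fix a halfspace $h(x)=\sign(w^\top x)$. By perturbing its threshold, we may assume that $w^\top x\ne0$ on the support of $P$. On a cell $C$ we can write $w^\top x=\sigma_C\langle v_C,\hat x\rangle$, where $\sigma_C^2=\E_C(w^\top x)^2$ and $v_C$ is a unit vector. Call $C$ \emph{resolved} if
\[
\P_C\big(|w^\top x|<\delta\sigma_C\big)\le\alpha .
\]

\begin{lem}\label{lem:poly}
If $C$ is resolved, there is a polynomial $\pi$ of degree at most $D$ such that $|\pi|\le1$ on $G_C$ and $\E_C(h-1_{G_C}\pi)^2\le9\alpha$.
\end{lem}

\begin{proof}
On the core, $|\langle v_C,\hat x\rangle|\le\sqrt{2\nu/\alpha}$. On this interval, Jackson's theorem gives a polynomial of degree at most $D$ within $\alpha$ of $s\mapsto\max\{-1,\min\{1,s/\delta\}\}$. Divide it by $1+\alpha$ and substitute $s=\langle v_C,\hat x\rangle$. The squared error is $1$ outside the core. Inside the core it is at most $4$ where $|s|<\delta$, and at most $4\alpha^2$ elsewhere. Its mean is at most $\alpha/2+4\alpha+4\alpha^2\le9\alpha$.
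\end{proof}

\begin{lem}\label{lem:progress}
Let $C$ be stable, and let $\|u-v_C\|\le\rho$. Take any partition that refines the cut of $C$ along $u$, and let $O$ be the union of its unresolved cells. Then
\[
\E_C[(w^\top x)^21_O]\le\frac{\sigma_C^2}{2}\qquad\text{and}\qquad\P_C(O)\le1-\frac1{8\Lambda}.
\]
\end{lem}

\begin{proof}
Let $X=\langle v_C,\hat x\rangle$, so that $\E_CX^2=1$. This function is within $L_2$ distance $2\rho$ of $\rho\lfloor\langle u,\hat x\rangle/\rho\rfloor$, which is constant on each new cell. The average variance of $X$ within the new cells is thus at most $4\rho^2$.

Let $C'$ be an unresolved new cell, and put $s^2=\E_{C'}X^2$. If $|\E_{C'}X|\le s/\sqrt2$, the variance of $X$ on $C'$ is at least $s^2/2$. Otherwise, with probability above $\alpha$ we have $|X|<\delta s$, and hence $|X-\E_{C'}X|\ge s/2$. In both cases the variance is at least $\alpha s^2/4$. It follows that $\E_C[X^21_O]\le16\rho^2/\alpha\le1/2$, which is the first claim. The second follows from the Cauchy--Schwarz inequality and Lemma \ref{lem:stable}(a):
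\[
\tfrac14\le\big(\E_C[X^21_{C\setminus O}]\big)^2\le2\Lambda\,\P_C(C\setminus O).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
\emph{\underline{One halfspace:}} We build a tree that depends on $w$, for the analysis only. Start from $\mathcal{P}_0$. In round $j\le T$, leave the resolved cells unchanged. Cut each unresolved cell $C$ along the first guess in the list of $(j,C)$ that is within $\rho$ of $v_C$, and apply Phase 1 to the parts.

Each round involves at most $N$ cells, and these are determined by the lists of earlier rounds. By Lemma \ref{lem:guess}, the probability that a required guess is ever missing is at most
\[
NT(1-e^{-k})^J\le\alpha(N+1)^{-n}.
\]
Fix one vector $w$ for each labeling of the support by a halfspace. By Sauer's lemma and the union bound, all the corresponding trees exist with probability at least $1-\alpha$. Assume this event.

By Lemma \ref{lem:progress}, the unresolved leaves have total mass at most $(1-1/(8\Lambda))^T\le\alpha$. By Lemma \ref{lem:entropy} and Markov's inequality, the leaves with $P(C)<e^{-H/\alpha}$ have total mass at most $\alpha$. Every leaf occurs in one of the partitions of Algorithm 1, namely for any index sequence that begins with the indices used along its path.

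Define $\tilde h$ by Lemma \ref{lem:poly} on the resolved leaves of mass at least $e^{-H/\alpha}$, and set it to zero elsewhere. Then $\tilde h$ lies in the span of the outputs, and
\[
|\tilde h|\le1,\qquad\E_P(h-\tilde h)^2\le11\alpha .
\]

\emph{\underline{Several halfspaces:}} Let $f=\Gamma(h_1,\dots,h_K)$. The multilinear extension $\bar\Gamma$ of $\Gamma$ is $1$-Lipschitz in each variable on $[-1,1]^K$. Hence $\bar\Gamma(\tilde h_1,\dots,\tilde h_K)$ is within $L_2$ distance $K\sqrt{11\alpha}=\sqrt\eps$ of $f$, and it lies in the span of $R$. The regret is convex in $f$, so the bound extends to $\mathcal{F}_K$.

\smallskip
\emph{\underline{Dimension and time:}} The algorithm has at most $(T+1)J^Te^{H/\alpha}(n+1)^D$ outputs. Write $\lesssim$ for an inequality up to a fixed power of $\alpha^{-1}\log(d\log N)$. Since $b,\lambda\le d$,
\[
\Lambda,\,T\lesssim\lambda,\qquad\nu\lesssim d,\qquad\log J\lesssim\lambda^{1/3}d^{2/3},\qquad H\lesssim\frac{db}\lambda+T,\qquad D\lesssim\sqrt d .
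\]
The logarithm of the number of outputs is therefore
\begin{equation}\label{eq:count}
\lesssim\ \frac{db}{\lambda}+T\lambda^{1/3}d^{2/3}.
\end{equation}
For $\lambda=d^{1/7}b^{3/7}$, this is $\lesssim d^{6/7}b^{4/7}$. Taking products multiplies the logarithm by $O(K)$. Each of the $J^T$ index sequences is processed in time polynomial in $N$, $d$, $T$ and $J$, which gives the running time.

\smallskip
\emph{\underline{Bounded weights:}} Suppose that $w$ is integral with entries bounded by $W$. Doubling $w$ and shifting the threshold by one, we may assume that $1\le|w^\top x|\le3nW2^b$ on the support. By the first claim of Lemma \ref{lem:progress}, the unresolved mass after $T$ rounds is at most $2^{-T}(3nW2^b)^2$. So $T=O(b+\log(dW/\alpha))$ rounds suffice. With $\lambda=d^{1/4}$, the bound \eqref{eq:count} becomes $d^{3/4}(b+\log W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}]
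Take each $x\in\mathcal{X}$ with multiplicity $\lceil|\mathcal{X}|P_{\boldsymbol{x}}(x)\rceil$. This multiset has $N\le2|\mathcal{X}|$ points, so $\log(d\log N)=O(\log d)$. Its empirical distribution satisfies $P_{\boldsymbol{x}}\le2P$. Apply Theorem \ref{thm:alg} with $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
The classifier stores $2\ell-1$ examples and a random seed. To classify a point $x_{2\ell}$, it proceeds as follows.
\begin{enumerate}
\item It applies Theorem \ref{thm:alg}, with accuracy $(\eps/4)^2$, to the unordered multiset $\{x_1,\dots,x_{2\ell}\}$.
\item It finds, by linear programming, a function $\hat f=q^\top R$ that minimizes $\sum_{i\le\ell}|y_i-\hat f(x_i)|$.
\item It chooses $\tau\in[-1,1]$ to minimize the error of $\sign(\hat f-\tau)$ on the first $\ell$ examples, and outputs $\sign(\hat f(x_{2\ell})-\tau)$.
\end{enumerate}

Let $f^*\in\mathcal{H}_K$ attain the minimal error $\mathsf{opt}$. A uniform threshold in $[-1,1]$ misclassifies $(x_i,y_i)$ with probability at most $|y_i-\hat f(x_i)|/2$. Thus, for every $\tilde f$ in the span of $R$, the training error is at most
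\[
\frac1{2\ell}\sum_{i\le\ell}|y_i-\tilde f(x_i)|
\le\frac1\ell\sum_{i\le\ell}1\{y_i\ne f^*(x_i)\}+\frac1{2\ell}\sum_{i\le2\ell}|f^*(x_i)-\tilde f(x_i)| .
\]
Except with probability $(\eps/4)^2$, some $\tilde f$ makes the last term at most $\eps/4$. The expected training error is therefore at most $\mathsf{opt}+\eps/2$.

Now let $(x_{2\ell},y_{2\ell})$ be a fresh example. Condition on the seed and on the unordered collection of all $2\ell$ labeled examples. This fixes $R$, while the order of the examples is uniformly random. The rule $\sign(\hat f-\tau)$ depends only on $R$ and on the first half. So its probability of error on $(x_{2\ell},y_{2\ell})$ equals its expected error on the second half.

By Sauer's lemma, such rules induce at most $(2\ell+1)^{\bar r+1}$ labelings. We apply Hoeffding's inequality for sampling without replacement to each of them. It follows that the expected error on the second half exceeds that on the first by $O(\sqrt{\bar r\log\ell/\ell})$. Since $\bar r$ depends on $\ell$ only through $\log\log(2\ell)$, this is at most $\eps/2$ when $\ell$ is the right-hand side of \eqref{eq:r} with a sufficiently large $c_0$. All three steps take time polynomial in $\ell$. The same argument applies for bounded weights.
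\end{proof}

\begin{thebibliography}{99}\small
\bibitem{UW} N. Uzan and N. Weinberger. A representation-learning game for classes of prediction tasks. arXiv:2403.06971, 2024.
\bibitem{KKMS} A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{KMS} P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
\bibitem{KS} A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. \emph{Comput. Complexity}, 2010.
\bibitem{Sherstov} A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 2011.
\bibitem{KSS} M. Kearns, R. Schapire and L. Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 1994.
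\bibitem{APS} J. Alman, S. Patel and R. Servedio. Learning functions of halfspaces. Preprint, 2026.
\bibitem{Paturi} R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. \emph{STOC}, 1992.
\bibitem{AW} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. \emph{STOC}, 2017.
\bibitem{DKR} I. Diakonikolas, D. Kane and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. \emph{COLT}, 2025.
\bibitem{SSS} S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 2011.
\bibitem{Daniely} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem{Tiegel} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem{BFKV} A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
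\bibitem{DV} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
\bibitem{BKSSM} G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. M\"uller. In search of non-Gaussian components of a high-dimensional distribution. \emph{JMLR}, 2006.
\bibitem{GVX} N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014.
\bibitem{BKS} B. Barak, P. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. \emph{STOC}, 2017.
\bibitem{HJ} R. Horn and C. Johnson. \emph{Matrix Analysis}, 2nd edition. Cambridge University Press, 2012.
\bibitem{Rivlin} T. Rivlin. \emph{An Introduction to the Approximation of Functions}. Dover, 1981.
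\end{thebibliography}

\end{document}
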